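# Square Summable Majorants and a Multipoint Newton-Secant-Type Method for Non Differentiable Cone Inclusions in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-local theorems for the inclusion $f(x)+f_1(x)\in C$, where $C$ is a closed convex cone and $f_1$ need not be differentiable, ask for a convergent majorizing sequence. We show that in Hilbert space this sequence may diverge: it is enough that its increments be square summable. We assume Robinson's surjectivity condition for a fixed linear operator, and a bound $v(t)<t$ on the linearization error, with $v$ non-decreasing and $v(t)/t$ non-increasing. If this bound holds on a ball of explicit radius, a multipoint method converges in norm to a solution. When $(t-v(t))/t^3$ is monotone near zero, square summability is also necessary: if it fails, some inclusion on $L^2$ satisfies the other conditions on the whole space and has no solution. For $t-v(t)$ of exact order $t^\beta$ at zero, the global conditions guarantee a solution in Hilbert spaces exactly when $\beta<3$, and in general Banach spaces exactly when $\beta<2$.

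2020 Mathematics Subject Classification: 49J53, 47H04, 47H10, 65J15.

Keywords: Generalized equation; Closed convex cone; Convex process; Majorizing sequence; Hilbert space.

## 1. Introduction

We study the generalized equation

$$F(x):=f(x)+f_1(x)\in C. \tag{1.1}$$

Here $B_1,B_2$ are real Banach spaces, $C\subset B_2$ is a non-empty closed convex cone, and $f,f_1$ map $\Omega\subset B_1$ into $B_2$. The operator $f$ is differentiable and $f_1$ is only continuous.

Robinson [14] extended Newton's method to such inclusions. For a bounded linear operator $A$, the step from $x_n$ to $x_{n+1}$ is

$$\text{minimize }\{\|x-x_n\|: F(x_n)+A(x-x_n)\in C\}. \tag{1.2}$$

Non differentiable terms were treated by Pietrus [10], and by Pietrus and Jean-Alexis [11]. Argyros, John and Jayaraman [1] replaced Lipschitz conditions by generalized continuity conditions.

We keep $A$ fixed, as in the algorithm displayed in [1, Section 3]. For instance, $A$ may be $f'(x_0)$ plus a divided difference of $f_1$. With the convex process $Pd=Ad-C$, the continuity condition of [1] becomes

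$$\|P^{-1}(F(x)+A(y-x)-F(y))\|\le v(\|y-x\|). \tag{1.3}$$

If $\eta>0$ bounds the first step, the majorizing sequence is

$$s_0=0,\qquad s_1=\eta,\qquad s_{n+1}=s_n+v(s_n-s_{n-1}). \tag{1.4}$$

The standard analysis produces a solution when $\{s_n\}$ converges. We ask which functions $v(t)<t$ actually force (1.1) to have a solution.

If $C=\{0\}$, $A$ is invertible and (1.3) holds globally, then Rakotch's theorem [12] gives a solution whenever $v(t)/t$ is non-increasing. Reich [13] proved a corresponding theorem for maps with compact values. The feasible sets in (1.2), however, are usually unbounded. For non-compact values, the closest results known to us construct an orbit with summable steps [3, 4, 7, 8, 16]; see also [15, 17]. In particular, Daffer, Kaneko and Li [3] cover $v(t)=t-at^\beta$ near zero for $1<\beta<2$.

We show that when $B_1$ is a Hilbert space, the right condition is

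$$\sum_{n=0}^\infty (s_{n+1}-s_n)^2<\infty. \tag{1.5}$$

For the functions $v$ of Definition 2.1, it is sufficient (Theorem 4.1). It is necessary if, in addition, $(t-v(t))/t^3$ is monotone near zero (Theorem 5.2 and Corollary 6.1). Thus, under Robinson's condition, the global bound $v(t)=\log(1+t)$ guarantees a solution in Hilbert space, while $v(t)=\arctan t$ does not. In general Banach spaces neither does.

The solution is obtained by a new method that solves subproblems of type (1.2) at several points and averages the results. We do not claim that the one-point iteration (1.2) converges under (1.5), and we give no bound on the cost of the new method.

## 2. Mathematical Background

The closed ball with center $x$ and radius $R$ is denoted by $U[x,R]$. We write

$$P^{-1}z=\{d\in B_1: Ad\in z+C\},\qquad \|P^{-1}z\|=\inf\{\|d\|:d\in P^{-1}z\}.$$

Robinson's condition says that $P$ is onto, that is, every set $P^{-1}z$ is non-empty.

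**Definition 2.1.** A *gauge* is a non-decreasing function $v:[0,\infty)\to[0,\infty)$ such that $0<v(t)<t$ for $t>0$ and $v(t)/t$ is non-increasing. We put $\kappa(t)=1-v(t)/t$ for $t>0$, and $\kappa(0)=0$.

Every concave function with $v(0)=0$ and $0<v(t)<t$ for $t>0$ is a gauge. A gauge is continuous, and $\kappa$ is non-decreasing.

**Lemma 2.2.** *Let $v$ be a gauge and $p\ge1$. Then $\sum_n(s_{n+1}-s_n)^p<\infty$ if and only if $\int_0^1 t^{p-1}\kappa(t)^{-1}dt<\infty$. In particular, this property does not depend on $\eta$.*

**Proof.** The numbers $\eta_n=s_{n+1}-s_n$ decrease to zero, and $\eta_n-\eta_{n+1}=\eta_n\kappa(\eta_n)$. Also $\eta_{n+1}\ge\alpha\eta_n$, where $\alpha=v(\eta)/\eta$.

Let $l_j=\alpha^{2j}\eta$, and let $N_j$ be the number of terms $\eta_n$ in $(l_{j+1},l_j]$. The first such term is at least $\alpha l_j$. Each decrement starting in this interval lies between $l_{j+1}\kappa(l_{j+1})$ and $l_j\kappa(l_j)$. Hence

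$$\frac{\alpha-\alpha^2}{\kappa(l_j)}\le N_j\le\frac{2}{\alpha^2\kappa(l_{j+1})}. \tag{2.1}$$

So the series converges exactly when $\sum_j l_j^p/\kappa(l_j)$ does. The same holds for the integral, since $\kappa$ is monotone. ∎

Until the end of Section 4, $B_1$ is a Hilbert space and $v$ is a gauge. Suppose that $P$ is onto and that (1.3) holds on a ball $D=U[x_0,R]\subset\Omega$. For $x\in B_1$, let $\hat x$ be the nearest point of $D$, and put

$$T(x)=\{a\in B_1:F(\hat x)+A(a-\hat x)\in C\},\qquad r(x)=\operatorname{dist}(x,T(x)).$$

**Lemma 2.3.** *The sets $T(x)$ are non-empty, closed and convex, and*

$$\operatorname{dist}(a,T(y))\le v(\|x-y\|)\quad\text{for all }x,y\in B_1,\ a\in T(x). \tag{2.2}$$

*The function $r$ is continuous, and $x\in D$ solves (1.1) if and only if $r(x)=0$.*

**Proof.** We have $T(x)=\hat x+P^{-1}(-F(\hat x))$, which gives the first assertion. Let $a\in T(x)$ and $d\in P^{-1}(F(\hat x)+A(\hat y-\hat x)-F(\hat y))$. Since $C+C\subset C$, we get $a+d\in T(y)$. Now (2.2) follows from (1.3) and $\|\hat x-\hat y\|\le\|x-y\|$. It implies $|r(x)-r(y)|\le2\|x-y\|$. Finally, for $x\in D$ the relation $x\in T(x)$ is (1.1). ∎

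**Definition 2.4.** A *cloud* $\mu$ is a finite family of pairs $(y_i,a_i)$ with $a_i\in T(y_i)$, carrying weights $\pi_i\ge0$ of sum one. Its center, residual and variance are

$$c(\mu)=\sum\pi_iy_i,\qquad w(\mu)=\sum\pi_i(a_i-y_i),\qquad V(\mu)=\sum\pi_i\|y_i-c(\mu)\|^2.$$

We use two operations on clouds.

- The *mixture* $(1-s)\mu+s\nu$, for $0\le s\le1$, is the union of the two families, with their weights multiplied by $1-s$ and $s$.
- The *move* $M(\mu;d,\theta)$, for $d\in B_1$ and $0\le\theta\le1$, replaces $y_i$ by $y_i'=c(\mu)+d+\theta(y_i-c(\mu))$, and $a_i$ by its projection $a_i'$ on $T(y_i')$. The weights are unchanged.

A move needs one evaluation of $F$ and one least-distance problem of type (1.2) for each pair.

**Lemma 2.5.** *Let $\mu$ have center $c$, residual $w$ and variance $V$. Then $M(\mu;d,\theta)$ has center $c+d$ and variance $\theta^2V$. Its residual $w'$ satisfies*

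$$\|w'-w+d\|^2\le\|d\|^2+(1-\theta)^2V, \tag{2.3}$$

$$\|w'-w+d\|\le v(\|d\|)\quad\text{if }\theta=1. \tag{2.4}$$

*Moreover,*

$$r(c)\le\|w\|+\sqrt V. \tag{2.5}$$

**Proof.** The formulas for the center and variance are immediate. We have $w'-w+d=\sum\pi_i(a_i'-a_i)$, and (2.2) gives

$$\|a_i'-a_i\|\le v(\|d-(1-\theta)(y_i-c)\|).$$

This proves (2.4). Together with Jensen's inequality, $v(t)\le t$ and $\sum\pi_i(y_i-c)=0$, it also proves (2.3).

For $d=0$ and $\theta=0$, all the points $a_i'$ lie in the convex set $T(c)$. Thus $c+w'\in T(c)$, and (2.3) gives (2.5). ∎

## 3. Algorithm

The method repeats an inner step with two parts. The first part reduces the variance and aligns the displacement of the center with the shifted residual. The second part mixes in translated copies of the original cloud. These copies exploit the inequality $v(t)<t$ at distances much larger than the residual.

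Several ingredients have familiar origins. Anchoring goes back to Halpern [6], Step 2 below is a Frank–Wolfe iteration [5], and the quadratic growth of $t_k$ is as in Nesterov's method [9]. Averaging points of a graph at the price of a second-order term resembles the transportation formula for monotone operators [2].

**Inner step** $(\mu,b,\tau,\epsilon)$, where $b\in B_1$, $\tau\ge1$ and $\epsilon>0$.

Let $c,w,V$ be the center, residual and variance of $\mu$. For any cloud $\nu$, put

$$\Phi(\nu)=\|w(\nu)-b\|^2+2V(\nu)/\tau^2.$$

*Step 1.* Put $q=\tau/(\tau+1)$, $\lambda_i=1-(1-q^i)/\tau$ and $\mu^0=\mu$. For $i=0,1,\dots$, compute

$$e_i=w(\mu^i)-b-\frac{c(\mu^i)-c}{\tau},\qquad \mu^{i+1}=M(\mu^i;qe_i,\lambda_{i+1}/\lambda_i).$$

Let $\nu_0$ be the first $\mu^i$ for which

$$\Phi(\mu^i)+2\|e_i\|^2\le\Phi(\mu)-V/\tau^3+\epsilon. \tag{3.1}$$

*Step 2.* Put $u_0=w(\nu_0)-b$ and

$$J(\nu)=\Phi(\nu)+2\Big\|\frac{c(\nu)-c}{\tau}-u_0\Big\|^2.$$

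For $j=0,1,\dots$, compute

$$u_j=w(\nu_j)-b,\qquad \nu_j'=\tfrac34\nu_0+\tfrac14M(\mu;\tau u_j,1),$$

$$g_j=J(\nu_j)-J(\nu_j')+\|w(\nu_j')-w(\nu_j)\|^2.$$

If $g_j\le\epsilon$, return $\mu^+=\nu_j$. Otherwise let $\nu_{j+1}$ minimize $J$ over the mixtures of $\nu_j$ and $\nu_j'$.

**Algorithm: Multipoint-Newton-Secant-Cone** $(F,A,C,v,x_0,R,\{\delta_n\},\{\rho_n\})$, where $\delta_n,\rho_n>0$.

Put $t_k=k(k+1)/20$ and $\tau_k=t_{k+1}-t_k=(k+1)/10$. Given $x_n$, proceed as follows.

*Step A.* Put $m=\lceil20/\sqrt{\kappa(\rho_n)}\rceil$. Let $\mu_m$ consist of the single pair formed by $x_n$ and its projection on $T(x_n)$.

*Step B.* For $k=m,m+1,\dots$, let $\mu_{k+1}$ be the output of the inner step with data

$$\Big(\mu_k,\ \frac{x_n-c(\mu_k)}{t_k},\ \tau_k,\ \frac{2^{-k}\delta_n^2}{t_k^2}\Big).$$

*Step C.* At the first $k\ge m$ with $r(c(\mu_k))\le\delta_{n+1}$, stop and set $x_{n+1}=c(\mu_k)$.

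**Lemma 3.1.** *The inner step terminates. If $u=w(\mu^+)-b$ and $e=(c(\mu^+)-c)/\tau-u$, then*

$$\Phi(\mu^+)+\frac29\|e\|^2+\frac\tau2\|u\|^2\kappa(\tau\|u\|)\le\Phi(\mu)-\frac{3V}{4\tau^3}+2\epsilon. \tag{3.2}$$

**Proof.** *Termination of Step 1.* Since $1-q=q/\tau$, we have

$$e_{i+1}=w(\mu^{i+1})-w(\mu^i)+qe_i,\qquad \lambda_i-\lambda_{i+1}=q^{i+1}/\tau^2.$$

Also $V(\mu^i)=\lambda_i^2V$. Thus (2.3) gives $\|e_{i+1}\|^2\le q^2\|e_i\|^2+q^{2i+2}V/\tau^4$. By induction,

$$\|e_i\|^2\le q^{2i}\big(\|w-b\|^2+iV/\tau^4\big).$$

If the loop is continued indefinitely, then $e_i\to0$ and

$$w(\mu^i)-b=e_i+(1-q)\sum_{l<i}e_l\longrightarrow(1-q)\sum_{l\ge0}e_l.$$

The weights $(1-q)q^l$ have sum one, and $\sum_l l(1-q)q^l=\tau$. By Jensen's inequality, the squared norm of the limit is at most $\|w-b\|^2+V/\tau^3$. Moreover,

$$V(\mu^i)\to(1-1/\tau)^2V\le(1-1/\tau)V.$$

The left side of (3.1) therefore has a limit not exceeding $\Phi(\mu)-V/\tau^3$. So Step 1 stops, and (3.1) reads

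$$J(\nu_0)\le\Phi(\mu)-V/\tau^3+\epsilon. \tag{3.3}$$

*Termination of Step 2.* For a cloud $\nu$ with points $y_i$ and weights $\pi_i$,

$$J(\nu)=\|w(\nu)-b\|^2+\frac2{\tau^2}\sum\pi_i\|y_i-c-\tau u_0\|^2.$$

Both $w(\nu)$ and the last sum are affine under mixtures. Hence

$$J((1-s)\nu_j+s\nu_j')=J(\nu_j)-sg_j+s^2\|w(\nu_j')-w(\nu_j)\|^2.$$

We have $\|u_j\|^2\le J(\nu_j)\le J(\nu_0)$. By (2.4), the coefficient of $s^2$ is then bounded independently of $j$. So each pass with $g_j>\epsilon$ decreases $J$ by at least a fixed positive amount. Since $J\ge0$, Step 2 stops.

*The estimate.* The functional $\Lambda(\nu)=J(\nu)-\|w(\nu)-b-u\|^2$ is affine under mixtures. With $\tilde\mu=M(\mu;\tau u,1)$, the stopping rule says that

$$J(\mu^+)\le\tfrac34\Lambda(\nu_0)+\tfrac14\Lambda(\tilde\mu)+\epsilon. \tag{3.4}$$

By (3.3),

$$\Lambda(\nu_0)\le\Phi(\mu)-V/\tau^3+\epsilon-\|u-u_0\|^2.$$

By (2.4), $\langle u,w(\tilde\mu)-w\rangle\le-\tau\|u\|^2\kappa(\tau\|u\|)$. Using $2\langle u,w-b\rangle-\|u\|^2\le\|w-b\|^2$, we obtain

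$$\begin{aligned}\Lambda(\tilde\mu)&=2\langle u,w(\tilde\mu)-b\rangle-\|u\|^2+2V/\tau^2+2\|u-u_0\|^2\\&\le\Phi(\mu)-2\tau\|u\|^2\kappa(\tau\|u\|)+2\|u-u_0\|^2.\end{aligned}$$

Insert both bounds in (3.4). Then (3.2) follows from $J(\mu^+)=\Phi(\mu^+)+2\|e+u-u_0\|^2$ and

$$2\|e+u-u_0\|^2+\tfrac14\|u-u_0\|^2\ge\tfrac29\|e\|^2.\qquad∎$$

## 4. Convergence

For $\delta,\rho>0$, define

$$I(\rho)=\int_0^\rho\frac{t\,dt}{\kappa(t)},\qquad S(\delta,\rho)=\Big(\frac{\delta^2}{\kappa(\rho)^2}+I(\rho)\Big)^{1/2}.$$

The semi-local analysis uses four conditions.

$(H_1)$ $B_1$ is a Hilbert space and $P$ maps $B_1$ onto $B_2$.

$(H_2)$ The function $v$ is a gauge satisfying (1.5). Equivalently, by Lemma 2.2, $I(1)<\infty$.

$(H_3)$ There are $x_0\in\Omega$ and $\eta,\rho>0$ such that $\|P^{-1}(-F(x_0))\|\le\eta$ and

$$D=U[x_0,R]\subset\Omega,\qquad\text{where }R=400\,S(\eta,\rho).$$

$(H_4)$ Condition (1.3) holds for all $x,y\in D$.

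Put $\delta_0=\eta$ and $\rho_0=\rho$. Since $I(t)\to0$ as $t\to0$, for each $n\ge1$ we can choose first $\rho_n$ and then $\delta_n$ so that

$$S(\delta_n,\rho_n)\le2^{-n}S(\eta,\rho). \tag{4.1}$$

In particular, $\delta_n\to0$.

**Theorem 4.1.** *Assume $(H_1)$–$(H_4)$ and (4.1). Then the Algorithm produces each iterate after finitely many evaluations of $F$ and projections. The sequence $\{x_n\}$ remains in $D$ and converges in norm to a solution $x_*\in D$ of (1.1). Moreover,*

$$\|x_*-x_n\|\le2^{-n}R,\qquad n=0,1,2,\dots. \tag{4.2}$$

**Proof.** We have $r(x_0)\le\delta_0$. Suppose that $r(x_n)\le\delta_n$. We show that Step C is reached and that

$$\|x_{n+1}-x_n\|\le200\,S(\delta_n,\rho_n). \tag{4.3}$$

Translate the space so that $x_n=0$, and let Step B run without stopping. Write $c_k,w_k,V_k$ for the center, residual and variance of $\mu_k$. Define

$$z_k=t_kw_k+c_k,\qquad L_k=\|z_k\|^2+\|c_k\|^2+\tfrac12(k-1)^2V_k.$$

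We shall bound $L_k$ uniformly in $k$.

Fix $k\ge m\ge20$ and put $\omega=\tau_k/t_k=2/k\le1/10$. Let $u,e$ be the vectors of Lemma 3.1 for this step, and put $y=t_ku$ and $E=t_ke$. Since $b=-c_k/t_k$ and $t_{k+1}=(1+\omega)t_k$, we have

$$c_{k+1}=c_k+\omega(y+E),\qquad z_{k+1}=(1+2\omega)y-\omega c_k+\omega E. \tag{4.4}$$

Multiply (3.2) by $t_k^2$. The resulting coefficient of $V_k$ is

$$\frac{k^2}{2}\Big(1-\frac{15}{4(k+1)}\Big)\le\frac{(k-1)^2}{2}.$$

Therefore

$$\begin{aligned}&\|y\|^2+\frac{k^2}2V_{k+1}+\frac29\|E\|^2+\frac{\tau_k}2\|y\|^2\kappa(\omega\|y\|)\\&\qquad\le\|z_k\|^2+\frac{(k-1)^2}2V_k+2^{1-k}\delta_n^2.\end{aligned} \tag{4.5}$$

Put $N=\|y\|^2+\|c_k\|^2$. When the two relations (4.4) are squared and added, the multiples of $\langle y,c_k\rangle$ of first order in $\omega$ cancel:

$$\begin{aligned}\|z_{k+1}\|^2+\|c_{k+1}\|^2={}&N+4\omega\|y\|^2+\omega^2\big(5\|y\|^2-4\langle y,c_k\rangle+\|c_k\|^2\big)\\&+2\omega\langle(1+3\omega)y+(1-\omega)c_k,E\rangle+2\omega^2\|E\|^2.\end{aligned}$$

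The third term on the right is at most $6\omega^2N$. Since $(1+3\omega)^2+(1-\omega)^2\le5/2$, the fourth is at most $\frac{25}2\omega^2N+\frac15\|E\|^2$. Also $\frac15+2\omega^2\le\frac29$ and $19\omega^2\le2\omega$. Thus

$$\|z_{k+1}\|^2+\|c_{k+1}\|^2\le(1+19\omega^2)\|c_k\|^2+(1+6\omega)\|y\|^2+\tfrac29\|E\|^2.$$

Combining this with (4.5) gives

$$L_{k+1}\le\Big(1+\frac{76}{k^2}\Big)L_k+\omega\|y\|^2\Big(6-\frac{t_k}2\kappa(\omega\|y\|)\Big)+2^{1-k}\delta_n^2. \tag{4.6}$$

Let $h_k=\sup\{h\ge0:\kappa(h)<12/t_k\}$. The choice of $m$ gives $12/t_k<\kappa(\rho_n)$, so $h_k\le\rho_n$. The middle term of (4.6) can be positive only if $\omega\|y\|\le h_k$. It is therefore at most $6h_k^2/\omega=3kh_k^2$.

If $0<h<h_k$, then $k(k+1)<240/\kappa(h)$. For fixed $h$, the sum of all such $k$ is at most $120/\kappa(h)$. Hence

$$\sum_{k\ge m}3kh_k^2=\int_0^{\rho_n}6h\sum_{k\ge m,\ h_k>h}k\ dh\le720\,I(\rho_n).$$

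Next, $L_m\le t_m^2\delta_n^2$ and $t_m\le24/\kappa(\rho_n)$. We also have $\sum_{k\ge20}2^{1-k}\le1$ and

$$\prod_{k\ge20}(1+76/k^2)\le\exp(76/19)<55.$$

Iterating (4.6), we find for every $k\ge m$ that

$$L_k\le55\Big(\frac{577\,\delta_n^2}{\kappa(\rho_n)^2}+720\,I(\rho_n)\Big)\le200^2S(\delta_n,\rho_n)^2. \tag{4.7}$$

It follows that $w_k=(z_k-c_k)/t_k\to0$ and $V_k\to0$. By (2.5), $r(c_k)\to0$, so Step C is reached and $r(x_{n+1})\le\delta_{n+1}$. Since $\|c_k\|^2\le L_k$, we also get (4.3). This completes the induction.

By (4.1) and (4.3), $\|x_{n+1}-x_n\|\le2^{-n-1}R$. The sequence therefore stays in $D$ and converges to a point $x_*\in D$ satisfying (4.2). Finally $r(x_*)=\lim r(x_n)=0$, so $x_*$ solves (1.1) by Lemma 2.3. ∎

## 5. Sharpness

We now construct inclusions without solutions. The case $p=2$ shows that $(H_2)$ is sharp. The simpler case $p=1$ shows that Theorem 4.1 fails in general Banach spaces.

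Let $X=L^p(0,\infty)$, let $X_+$ be its positive cone, and write $x_+=\max\{x,0\}$. Put $\gamma=1/68$.

**Lemma 5.1.** *Let $p\in\{1,2\}$. There are a set $Y$, positive functionals $\phi_y\in X^*$ of norm at most one, and functions $\sigma_y:X\to(0,\infty)$, for $y\in Y$, with the following properties.*

(a) *For each $x\in X$, there is $d\in X_+$ with $\|d\|\le2$ and $\sigma_y(x)\le\langle\phi_y,d\rangle$ for all $y\in Y$.*

(b) *For $x,x'\in X$ and $h=\|x-x'\|$, there is $d\in X_+$ such that $\sigma_y(x')-\sigma_y(x)\le\langle\phi_y,d\rangle$ for all $y\in Y$, and*

$$\|d\|\le2,\qquad \|d\|\le h(1-\gamma\min\{1,h^p\}).$$

(c) *For each $x\in X$, there is $y\in Y$ with $\sigma_y(x)=1$ and $\langle\phi_y,x\rangle\le1-\exp(-4-\|x\|^p)$.*

**Proof.** In (b) it suffices to obtain the second norm bound. If the resulting vector has norm greater than $2$, we replace it by the vector that (a) gives for $x'$.

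*The case $p=1$.* Take $Y=X_+$ and

$$\phi_y(t)=\exp\Big(-\int_0^ty\Big),\qquad\sigma_y(x)=\exp(-\|x_+-y\|).$$

Then $\phi_y\ge\sigma_y(x)\phi_{x_+}$ pointwise. Since $\phi_{x_+}(t)\to1$ as $t\to0$, there are vectors $d_x\in X_+$ with $\langle\phi_{x_+},d_x\rangle=1$ and with norm arbitrarily close to one. They satisfy $\sigma_y(x)\le\langle\phi_y,d_x\rangle$ for all $y$, which proves (a).

For (b), take $d=(1-e^{-h})d_{x'}$ and use

$$\sigma_y(x')-\sigma_y(x)\le(1-e^{-h})\sigma_y(x'),\qquad 1-e^{-h}\le h\big(1-\tfrac13\min\{1,h\}\big).$$

For (c), take $y=x_+$. Then $\langle\phi_y,x\rangle\le\langle\phi_y,y\rangle=1-e^{-\|y\|}$.

*The case $p=2$.* Take $Y=\mathbf1+X_+$, where $\mathbf1$ is the constant function. Differences of elements of $Y$ lie in $X$. Put

$$m_y(t)=\int_0^ty^2,\qquad\phi_y=y\,e^{-m_y/2},\qquad\sigma_y(x)=\exp\Big(\frac{1-\|\mathbf1+x_+-y\|^2}{2}\Big).$$

Since $m_y$ increases from $0$ to $\infty$, we have

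$$\|\phi_y\|=1,\qquad\int_0^\infty\phi_y\,y=2. \tag{5.1}$$

For $y,z\in Y$,

$$\langle\phi_y,\phi_z\rangle=\int_0^\infty yz\,\exp\Big(-\int_0^tyz-\frac12\int_0^t(y-z)^2\Big)dt\ge e^{-\|y-z\|^2/2}. \tag{5.2}$$

This is an instance of the classical monotonicity of the Hellinger affinity, since $\phi_y^2$ is the density of the first arrival of a Poisson process with intensity $y^2$. By (5.2), property (a) holds with $d=\sqrt e\,\phi_{\mathbf1+x_+}$.

To prove (b), we may assume $x,x'\in X_+$, because $\|x_+-x_+'\|\le\|x-x'\|$ and the required bound increases with $h$. The case $h=0$ is trivial.

First let $0<h\le1$. Put $\alpha=h/2$, $\zeta=(x'-x)/h$ and $o=\mathbf1+(x+x')/2$. For $y\in Y$ and $t=\langle y-o,\zeta\rangle$, expanding the squares gives

$$\sigma_y(x')-\sigma_y(x)=\chi(t)\,e^{-\|y-o-\zeta\|^2/2},\qquad\chi(t)=2e^{1-t-\alpha^2/2}\sinh(\alpha t).$$

The maximum of $\chi$ on $\mathbb R$ is attained at $t_*=\alpha^{-1}\operatorname{artanh}\alpha\ge1+\alpha^2/3$. At that point $\sinh(\alpha t_*)=\alpha/\sqrt{1-\alpha^2}$. Since $\alpha\le1/2$,

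$$\log\frac{\chi(t_*)}h=1-t_*-\frac{\alpha^2}2-\frac12\log(1-\alpha^2)\le-\frac{\alpha^2}3+\frac{\alpha^4}{4(1-\alpha^2)}\le-\frac{h^2}{16}.$$

The function $z=\max\{o+\zeta,\mathbf1\}$ belongs to $Y$, and $\|y-z\|\le\|y-o-\zeta\|$ for every $y\in Y$. By (5.2), the vector $d=he^{-h^2/16}\phi_z$ satisfies the required inequality for all $y$. Its norm is at most $h(1-h^2/17)$.

If $h>1$, divide the segment from $x$ to $x'$ into $\lceil h\rceil$ equal parts and add the corresponding vectors. Each part has length in $[1/2,1]$, so the sum has norm at most $h(1-1/68)$. This proves (b).

To prove (c), put $u=\mathbf1+x_+$. We solve the equation $y-\phi_y=u$. Define

$$\Gamma(s)=\int_0^s(1-e^{-l/2})^2dl,\qquad m(t)=\Gamma^{-1}\Big(\int_0^tu^2\Big),\qquad y=\frac u{1-e^{-m/2}}.$$

The function $m$ is continuous and increases from $0$ to $\infty$. It is locally absolutely continuous on $(0,\infty)$, with $m'=y^2$ almost everywhere. Hence $m(t)=\int_0^ty^2$.

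The function $y-u=ye^{-m/2}$ is non-negative and has norm one. So $y\in Y$ and $y-u=\phi_y$, which gives $\sigma_y(x)=1$. By (5.1), $\int\phi_yu=2-1=1$. Therefore

$$\langle\phi_y,x\rangle\le\langle\phi_y,x_+\rangle=1-\int_0^\infty\phi_y\le1-e^{-m(1)/2}.$$

Finally, $y=\mathbf1+x_++\phi_y$ gives $m(1)\le(2+\|x\|)^2\le8+2\|x\|^2$. ∎

By (c), the system $\langle\phi_y,x\rangle\ge\sigma_y(x)$, $y\in Y$, has no solution. We combine rescaled copies of it to fit a prescribed gauge.

**Theorem 5.2.** *Let $v$ be a gauge, let $p\in\{1,2\}$, and put $K_p(t)=\sup_{h\ge t}\kappa(h)/h^p$. Assume that*

$$\int_0^1\frac{dt}{tK_p(t)}=\infty. \tag{5.3}$$

*Then there is an inclusion (1.1), with $\Omega=B_1$ isometric to $L^p(0,\infty)$, $f=A$ linear and $f_1$ Lipschitz, such that $P$ is onto, (1.3) holds on all of $B_1$, and no solution exists.*

**Proof.** *Parameters.* By (5.3), $\kappa(t)\to0$ as $t\to0$. Fix $h_0>0$ with $\kappa(h_0)\le\gamma/8$. For $j\ge0$, put

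$$\xi_j=\sup\{t\ge0:\kappa(t)\ge2^jt^p\},\qquad\epsilon_j=4\kappa(\xi_j),\qquad\lambda_j=(\gamma2^{-j}/32)^{1/p}.$$

The numbers $\xi_j\le1$ decrease to zero. By continuity, $\epsilon_j=2^{j+2}\xi_j^p$. Choose $j_0$ so large that

$$\epsilon_{j_0}<1,\qquad2\Big(\sum_{j\ge j_0}\lambda_j^p\Big)^{1/p}\le v(h_0). \tag{5.4}$$

From now on, all indices $j$ are at least $j_0$.

*The inclusion.* Let $B_1$ be the $\ell^p$-sum of copies of $X$ indexed by $j$. It is isometric to $X$. For $x=(x_j)\in B_1$, define real families indexed by the pairs $(j,y)$:

$$(Ax)_{j,y}=\langle\phi_y,x_j\rangle,\qquad g(x)_{j,y}=(1-\epsilon_j)\lambda_j\,\sigma_y(x_j/\lambda_j).$$

Let $B_2$ consist of the real families $z$ with $|z|\le Ad$, entry by entry, for some non-negative $d\in B_1$. Define $\|z\|$ as the infimum of $\|d\|$ over all such $d$. This norm dominates the supremum norm.

The space $B_2$ is complete. Indeed, if $|z^{(i)}|\le Ad^{(i)}$ and $\sum\|d^{(i)}\|<\infty$, then $\sum z^{(i)}$ converges entrywise, and its tails are dominated by $A\sum_{i>N}d^{(i)}$.

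Let $C$ be the closed convex cone of non-negative families in $B_2$. The operator $A$ is bounded, since $|Ax|\le A|x|$. The process $P$ is onto by the definition of $B_2$. By Lemma 5.1(a), $g(x)\in B_2$. Put $f=A$ and $f_1=-g$.

*The continuity condition.* Let $h=\|x-x'\|>0$ and $u_j=\|x_j-x_j'\|^p$. Lemma 5.1(b) gives a non-negative $d\in B_1$ with $g(x')-g(x)\le Ad$ and

$$\|d_j\|\le2\lambda_j,\qquad\|d_j\|^p\le u_j(1-\epsilon_j)\Big(1-\frac{\gamma u_j}{u_j+\lambda_j^p}\Big).$$

We claim that $\|d\|\le v(h)$. For $h\ge h_0$, this follows from (5.4).

Let $h<h_0$, and let $k\ge j_0-1$ be the least integer with $\kappa(h)<2^{k+1}h^p$. For $j_0\le j\le k$ we have $h\le\xi_j$, and so $\epsilon_j\ge4\kappa(h)$. If $\sum_{j\le k}u_j\ge h^p/2$, it follows that

$$h^p-\|d\|^p\ge2\kappa(h)h^p. \tag{5.5}$$

Otherwise $W=\sum_{j>k}u_j\ge h^p/2$. Put $Z=\sum_{j>k}\lambda_j^p=\gamma2^{-k}/32$. The Cauchy–Schwarz inequality gives

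$$h^p-\|d\|^p\ge\gamma\sum_{j>k}\frac{u_j^2}{u_j+\lambda_j^p}\ge\frac{\gamma W^2}{W+Z}\ge\frac{\gamma h^{2p}}{2h^p+4Z}.$$

By the choices of $h_0$ and $k$, both $2h^p$ and $4Z$ are at most $\gamma h^p/(4\kappa(h))$. So (5.5) holds in this case too.

Thus $\|d\|^p\le(1-2\kappa(h))h^p\le v(h)^p$, as claimed. Since

$$F(x)+A(x'-x)-F(x')=g(x')-g(x),$$

condition (1.3) follows. Exchanging $x$ and $x'$ and adding the two vectors $d$ shows that $f_1$ is $2$-Lipschitz.

*Absence of solutions.* Suppose that $Ax\ge g(x)$. Apply Lemma 5.1(c) to $x_j/\lambda_j$. It gives

$$\epsilon_j\ge\exp(-4-\|x_j\|^p/\lambda_j^p).$$

Hence every $\xi_j$ is positive, and $\sum_j\lambda_j^p\log(1/\epsilon_j)<\infty$. Since $\epsilon_j=2^{j+2}\xi_j^p$, this means that $\sum_j2^{-j}\log(1/\xi_j)<\infty$. But $K_p(t)\ge2^j$ for $0<t\le\xi_j$, so

$$\int_0^{\xi_{j_0}}\frac{dt}{tK_p(t)}\le\sum_j2^{-j}\log\frac{\xi_j}{\xi_{j+1}}<\infty.$$

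This contradicts (5.3). ∎

## 6. Specializations and Applications

Say that a gauge $v$ *guarantees solvability* in a class of spaces if (1.1) has a solution whenever $\Omega=B_1$ belongs to that class, $P$ is onto, and (1.3) holds on $B_1$.

**Corollary 6.1.** *Let $v$ be a gauge.*

(i) *Suppose that $(t-v(t))/t^3$ is monotone near zero. Then $v$ guarantees solvability in Hilbert spaces if and only if $\sum(s_{n+1}-s_n)^2<\infty$.*

(ii) *Suppose that $(t-v(t))/t^2$ is monotone near zero. Then $v$ guarantees solvability in Banach spaces if and only if $\sum(s_{n+1}-s_n)<\infty$.*

*In both parts, sufficiency holds without the monotonicity assumption.*

**Proof.** Sufficiency in (i) is Theorem 4.1.

Sufficiency in (ii) is the classical argument. Define $T$ with $\hat x=x$, so that (2.2) still holds. By Lemma 2.2, the larger gauge $\tilde v(t)=(t+v(t))/2$ also has summable iterates. Starting from any $x_1\in T(x_0)$, choose $x_{n+1}\in T(x_n)$ with $\|x_{n+1}-x_n\|\le\tilde v(\|x_n-x_{n-1}\|)$. This sequence converges to a zero of $r$.

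For necessity, take $p=2$ in (i) and $p=1$ in (ii), and suppose that the series diverges. If $\kappa(t)/t^p$ is non-decreasing near zero, then $K_p$ is bounded and (5.3) holds. If it is non-increasing on $(0,t_0]$, then on that interval

$$K_p(t)\le\max\{\kappa(t)t^{-p},t_0^{-p}\}\le\frac{\kappa(t)}{\kappa(t_0)\,t^p},$$

and (5.3) follows from Lemma 2.2. In either case Theorem 5.2 applies. ∎

**Application 6.2.** We compare the result with the conditions in [1, 3, 16]. Let $v$ be a gauge such that $t-v(t)$ lies between two positive multiples of $t^\beta$ near zero. Then $K_p$ is bounded when $\beta\ge p+1$. Lemma 2.2, Theorem 5.2 and the sufficiency parts of Corollary 6.1 give the following table.

| Order | $\{s_n\}$ converges | Solvability guaranteed in Banach spaces | Solvability guaranteed in Hilbert spaces |
|---|---|---|---|
| $1\le\beta<2$ | yes | yes | yes |
| $2\le\beta<3$ | no | no | yes |
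| $\beta\ge3$ | no | no | no |

Arguments that require a convergent majorizing sequence reach only the first row. The second row contains $t/(1+t)$, $\log(1+t)$ and $1-e^{-t}$. The third contains $\arctan t$ and $\tanh t$.

**Application 6.3.** Theorem 4.1 can also improve the location of the solution when $\{s_n\}$ converges. Take $\eta=2$, $\rho=1$ and

$$v(t)=(1-\epsilon)\,t\,(1-\gamma\min\{1,t^2\}),\qquad0<\epsilon\le\tfrac12.$$

On $(0,1]$, $\kappa(t)$ is comparable to $\epsilon+t^2$. Apply (2.1) with $l_j$ comparable to $\sqrt\epsilon$. It shows that the classical radius $\lim s_n$ is at least a constant times $\epsilon^{-1/2}$. In contrast, $(H_3)$ gives

$$R=O\big(\sqrt{\log(1/\epsilon)}\big)\qquad\text{as }\epsilon\to0.$$

This order is optimal. Take $p=2$, and write the system $\langle\phi_y,x\rangle\ge(1-\epsilon)\sigma_y(x)$, $y\in Y$, as a cone inclusion as in the proof of Theorem 5.2. By Lemma 5.1, it satisfies $(H_1)$–$(H_4)$ with $x_0=0$, and each of its solutions satisfies $\|x\|^2\ge\log(1/\epsilon)-4$.

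**Application 6.4.** The proof of Theorem 4.1 uses the inclusion only through Lemma 2.3. It therefore proves a fixed point theorem as well:

*Let $T$ map a real Hilbert space into its non-empty closed convex subsets, which may be unbounded. If $T$ satisfies (2.2) for a gauge with property (1.5), then $T$ has a fixed point.*

This applies to the generalized equation $f(x)+f_1(x)+G(x)\ni0$ on a Hilbert space $B_1$. Suppose that $(A+G)^{-1}$ has non-empty closed convex values on $B_2$ and is Lipschitz with constant $L$ for the Hausdorff distance. Suppose also that

$$L\,\|F(x)+A(y-x)-F(y)\|\le v(\|y-x\|)\quad\text{for all }x,y\in B_1,$$

where the gauge $v$ satisfies (1.5). Then $T(x)=(A+G)^{-1}(Ax-F(x))$ satisfies (2.2). Applied to this map, with $\eta\ge r(x_0)$ and the parameters (4.1), the Algorithm converges in norm to a solution from every starting point $x_0$.
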